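\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathbf e}
\newcommand{\hP}{\widehat P}
\newcommand{\hU}{\widehat U}
\newcommand{\hw}{\widehat w}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\tmu}{\widetilde\mu}
\newcommand{\Var}{\operatorname{Var}}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{Remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Completeness of Linear Discriminant Rules under an Unknown Covariance in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
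\maketitle

\begin{abstract}
High-dimensional versions of linear discriminant analysis (LDA) adapt to the structure of the data while keeping the decision boundary linear. When the parameters are unknown, the best decision need not be linear, so this restriction could be costly. We prove that its cost is bounded independently of the dimension and of the structure. For two Gaussian classes with an arbitrary unknown common covariance matrix, any classifier can be converted into a linear one using $m$ additional observations per class. The expected misclassification rate increases by at most $C\sqrt{(\log m)^3/m}$, with $C$ an absolute constant. After a bias correction, the increase is exponentially small in $m$ when the Mahalanobis distance is bounded and the classifier beats chance by a fixed margin on each class. Consequently, on every parameter space with Mahalanobis distance bounded above and below, linear rules with $n+O(\log n)$ observations match the minimax excess risk of all rules with $n$ observations, including its leading constant, whenever that risk decays at most polynomially. Without additional observations, every linear rule can be close to random guessing while a nonlinear rule nearly attains the Bayes error. The construction rests on an identity showing that, for squared loss, exactly three additional observations are needed. We also show that reducing $K$ classes to $K-1$ linear features loses arbitrarily little against any given classifier.
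\end{abstract}

\section{Introduction}
Since \citet{fisher}, the standard way to separate two Gaussian populations has been to cut the sample space with a hyperplane. Consider equally likely classes $C_1:N(\mu_1,\Sigma)$ and $C_2:N(\mu_2,\Sigma)$ in $\R^p$, with $\Sigma$ positive definite. Put
\[
\theta=(\mu_1,\mu_2,\Sigma),\qquad \delta=\mu_1-\mu_2,\qquad \Delta^2=\delta\T\Sigma^{-1}\delta .
\]
A \emph{classifier} is a Borel function $f:\R^p\to[0,1]$, the probability of assigning $x$ to $C_1$. Its error rates are
\[
R_1(f)=1-\E_{x\sim C_1}f(x),\qquad R_2(f)=\E_{x\sim C_2}f(x),\qquad R(f)=\tfrac12\{R_1(f)+R_2(f)\}.
\]
It is \emph{linear} if $f=\I\{L>0\}$ for an affine function $L$. When $\theta$ is known, a linear classifier attains the Bayes error $R_*=\Phi(-\Delta/2)$.

In high dimension $\theta$ cannot be estimated accurately, and the plug-in rule breaks down \citep{bickel}. Most remedies change the direction of the hyperplane. Regularized LDA \citep{friedman} was analyzed by \citet{dobriban} and \citet{wang}, general eigenvalue shrinkage by \citet{lolas}, and a rate-optimal linear rule for sparse directions was given by \citet{cai}. \citet{zhang} interpret several recent methods as adjustments of the covariance structure by a linear map. Their spectral enhanced discriminant analysis (SEDA) uses the direction
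\begin{equation}\label{seda}
\Big\{S+\lambda\Big(I_p-\sum_j\ell_ju_ju_j\T\Big)\Big\}^{-1}(\bar x_1-\bar x_2),
\end{equation}
where the $u_j$ are spiked eigenvectors of the pooled sample covariance matrix $S$. They also measure how much accuracy a kernel classifier loses after a linear reduction of the data, and they propose nonlinear extensions as future work.

This raises a question about the whole approach: \emph{can a linear adjustment exploit every kind of structure that any classifier can exploit?} Linearity of the rule for known $\theta$ does not answer it. Under a prior on $\theta$, the optimal decision compares two posterior mixtures of Gaussian densities and is in general nonlinear \citep{geisser}. The point to be classified itself carries information about $\Sigma$. In regression, nonlinear predictors can beat all linear ones under distribution-free assumptions \citep{vaskevicius,mourtada}, and using the test point can improve on ridge regression and the Lasso \citep{tripuraneni}.

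Two ways of converting a classifier into a halfspace are known. One can refit a halfspace on new data, with a guarantee that requires a sample size of order $p$. When the distribution of the features is known, one can use the first-order (Chow) coefficients or the gradients of the given function \citep{de,diakonikolas}. Neither guarantee applies when $\Sigma$ is unknown and $p$ is large relative to the sample size, and we know of no earlier dimension-free conversion in that setting. Our contributions are as follows.
\begin{itemize}
\item Averaging the gradient of a function over the rotations of a small Gaussian sample estimates its linear part with a dimension-free variance. For squared loss, three observations make the resulting linear function at least as good as the original one, and two do not suffice (Theorem~\ref{three}).
\item Every classifier is matched by a linear one up to $C\sqrt{(\log m)^3/m}$, given $m$ additional observations per class (Theorem~\ref{universal}). There is no condition on $p$, $\theta$ or the classifier. The linear rule has the form \eqref{seda} with one enhanced direction.
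\item A bias-corrected rule matches both error rates up to $Ce^{-cm}$, when $\Delta$ is bounded and both rates are bounded below $1/2$ (Theorem~\ref{main}). This gives an approximate complete class theorem for the excess risk (Corollary~\ref{complete}), which is false without additional observations (Theorem~\ref{necessary}).
\item For $K$ classes, any classifier is matched up to $\varepsilon$ by a rule that uses only $K-1$ linear features, again at a dimension-free cost (Theorem~\ref{multi}).
\end{itemize}

\paragraph{Paper Organization.} Section~\ref{sec2} studies the linear part of an arbitrary rule and its estimation. Section~\ref{sec3} constructs the linearized classifier, corrects its bias and derives the minimax consequences. Section~\ref{sec4} treats multiple classes, and Section~\ref{sec5} concludes. The proofs are in the Appendix.

\paragraph{Notation.} $\Phi$ and $\varphi$ are the standard normal distribution function and density. For vectors, $\|\cdot\|$ is the Euclidean norm and $\|w\|_\Sigma^2=w\T\Sigma w$. An integral $\int\cdot\,da$ is taken over the uniform probability measure on the unit sphere of $\R^\nu$. For $g\in L^2(N(\mu,\Sigma))$, we write $g=\sum_{k\ge0}g_k$ for its decomposition into Hermite components of degree $k$, and $\|g_k\|$ for their norms in that space. Finally, $\mu(t)=t\mu_1+(1-t)\mu_2$.

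\section{The linear part of an arbitrary rule}\label{sec2}
We begin with the halfspace that one would use if $\theta$ were known but the direction had to come from $f$. Let $Pg(x)=\E g(x+\Sigma^{1/2}z)$ with $z\sim N(0,I_p)$. For a classifier with $0<Pf<1$, define
\begin{equation}\label{pop}
u_t=\Phi^{-1}\big(Pf(\mu(t))\big),\qquad w_t=\frac{\nabla Pf(\mu(t))}{\varphi(u_t)},\qquad w=\int_0^1w_t\,dt .
\end{equation}
Then $R_1(f)=\Phi(-u_1)$, $R_2(f)=\Phi(u_0)$, and
\begin{equation}\label{lip}
\|w_t\|_\Sigma\le1,\qquad \delta\T w=u_1-u_0 .
\end{equation}
The inequality is the known Lipschitz property of $\Phi^{-1}\circ Pf$ \citep{bakry}; it also follows from \eqref{deficit} below. The affine function with slope $w$ and values $u_1,u_0$ at $\mu_1,\mu_2$ has error rates $\Phi(-u_1/\|w\|_\Sigma)$ and $\Phi(u_0/\|w\|_\Sigma)$. If $u_0<0<u_1$, these are no larger than the error rates of $f$.

The difficulty is that $P$ depends on $\Sigma$. We cannot substitute an estimate, since in high dimension Gaussian laws with slightly different covariances are nearly singular. Nor can we average $\nabla f$ over sample points, since a classifier is typically locally constant. Instead, let $Y=(y_1,\dots,y_\nu)$ have independent $N(0,\Sigma)$ columns. Then $Ya$ is exactly $N(0,\Sigma)$ for every unit vector $a$, and averaging over all such $a$ gains a full derivative. Define
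\[
\widehat\beta=\sum_{j=1}^\nu\nabla_{y_j}\int a_j\,g(Ya)\,da
\]
in the sense of distributions. For smooth $g$ this is simply $\int\nabla g(Ya)\,da$.

\begin{Theorem}[Three observations]\label{three}
Let $\nu\ge3$ and $g\in L^2(N(0,\Sigma))$, and let $x\sim N(0,\Sigma)$ be independent of $Y$. Then $\widehat\beta$ is a square-integrable function of $Y$, and
\begin{equation}\label{reg}
\E\big(\widehat\beta\T x-\beta\T x\big)^2\le\E\big(g(x)-\beta\T x\big)^2\qquad\text{for every }\beta\in\R^p .
\end{equation}
Equality holds if $\nu=3$ and $g$ is odd. If $\nu\le2$, no statistic $\widehat\beta(Y)$ satisfies \eqref{reg} for all $\beta$ and $\Sigma$, even when $p=1$ and $g(x)=x^3$.
\end{Theorem}

Thus, in a linear model with centered Gaussian design, every predictor is dominated by a linear predictor that sees three more unlabeled points.

\begin{example}
Take $p=1$, $\nu=3$ and $g=\operatorname{sign}$. Then $\widehat\beta=1/\|Y\|$, and $\E(\widehat\beta x)^2=\E(1/\chi^2_3)=1=\E g(x)^2$ for every variance.
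\end{example}

For classification the center is also unknown. Put $\sigma^2=1-2/\nu$ and
\[
\hP g(x)=\int g(x+\sigma Ya)\,da .
\]

\begin{lemma}[Spherical averages]\label{sphere}
Let $\nu\ge14$, let $\hmu\sim N(\mu,2\Sigma/\nu)$ be independent of $Y$, and let $g\in L^2(N(\mu,\Sigma))$. Then $\hP g$ has a weak gradient in $x$. The errors $\alpha=\hP g(\hmu)-Pg(\mu)$ and $\gamma=\nabla\hP g(\hmu)-\nabla Pg(\mu)$ have mean zero, and
\begin{equation}\label{exact}
\E\alpha^2=\sum_{k\ge1}\E\rho^k\,\|g_k\|^2,\qquad \E\|\gamma\|_\Sigma^2=\sum_{k\ge2}k\,\E\rho^{k-1}\|g_k\|^2,
\end{equation}
where $\rho=1-\sigma^2+\sigma^2a_1$ and $a$ is uniform on the sphere. In particular, with absolute constants,
\begin{equation}\label{var}
\E\alpha^2+\E\|\gamma\|_\Sigma^2\le\frac C\nu\sum_{k=1}^3\|g_k\|^2+\frac{C}{\nu^{3/2}}\Var g\le\frac{C'}{\nu}\Var g .
\end{equation}
\end{lemma}

\begin{Remark}
Averaging over $a$ is a Rao--Blackwell operation. Its smoothing effect is a Gaussian counterpart of the Sobolev estimates for Radon transforms \citep{strichartz}. \citet{klartag} used harmonic expansions and hypercontractivity to show that a random subspace samples a set accurately. Here we estimate the gradient as well, including its components outside the sampled subspace, in the norm of the unknown $\Sigma$.
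\end{Remark}

\section{Linearized discriminant analysis}\label{sec3}
Fix a classifier $f$. It may have been trained in any way on other data, on which we condition. We are given $m\ge28$ additional observations from each class, and expectations of error rates are taken over these.

Let $\nu=\lfloor m/2\rfloor$. From class $i$ form two disjoint groups of size $\nu$, with means $\bar x_i$ and $\widetilde x_i$. Orthonormal contrasts within the four groups give $4(\nu-1)$ independent $N(0,\Sigma)$ vectors, independent of the means. Use $\nu$ of them as the columns of $Y$, and call two others $y$ and $\widetilde y$. For $0\le t\le1$ set
\[
\hmu(t)=t\bar x_1+(1-t)\bar x_2+\sqrt{(1+2t-2t^2)/\nu}\;y ,
\]
and define $\tmu(t)$ in the same way from $\widetilde x_1,\widetilde x_2,\widetilde y$. Both have law $N(\mu(t),2\Sigma/\nu)$ for every $t$. Given a smooth link $\Psi:[0,1]\to\R$, the sample version of \eqref{pop} is
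\begin{equation}\label{what}
\hU=\Psi\circ\hP f,\qquad \hw=\int_0^1\nabla\hU(\hmu(t))\,dt .
\end{equation}
In form, $\hw$ is an integrated gradient \citep{sundararajan}. It depends only on $f$ and the observations, and the construction is equivariant under invertible affine maps.

\subsection{Misclassification rate}
Let $\varepsilon_m=\min\{1/4,\sqrt{(\log m)^3/m}\}$ and take $\Psi(F)=\Phi^{-1}(\varepsilon_m+(1-2\varepsilon_m)F)$. Apply the nearest-mean rule to the projected data:
\[
D_{\rm lin}(x)=\I\Big\{\hw\T(\widetilde x_1-\widetilde x_2)\cdot\hw\T\Big(x-\frac{\widetilde x_1+\widetilde x_2}2\Big)>0\Big\}.
\]

\begin{Theorem}[Linearization without assumptions]\label{universal}
There is an absolute constant $C$ such that, for every $p$, every $\theta$ and every classifier $f$,
\[
\E R(D_{\rm lin})\le R(f)+C\varepsilon_m .
\]
\end{Theorem}

\begin{Remark}
Unless it is constant, $D_{\rm lin}$ has the form \eqref{seda} with a single enhanced direction. Let $d=\widetilde x_1-\widetilde x_2$, let $S\succeq0$ be the corresponding pooled covariance, and orient $\hw$ so that $\hw\T d>0$. Choose $c>0$ so that $r=cd-S\hw$ satisfies $\hw\T r>0$. Take $\lambda>\|r\|^2/\hw\T r$ and $v=\lambda\hw-r$. Then $\lambda v\T\hw-\|v\|^2=v\T r>0$. Hence $u=v/\|v\|$ and $\ell=\|v\|^2/(\lambda v\T\hw)\in(0,1)$ satisfy
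\[
\{S+\lambda(I_p-\ell uu\T)\}\hw=cd .
\]
The vector $u$ need not be a sample eigenvector, so this does not say that SEDA itself is optimal. It says that the form \eqref{seda} is rich enough, and that the task is to find $u$.
\end{Remark}

\subsection{Bias correction}
An additive error $\varepsilon_m$ is too large for the study of excess risks, which can be of order $1/n$. To reduce it, we choose the link and the intercept so that halfspaces are reproduced exactly with high probability.

\begin{assumption}\label{ass}
For a given $\eta\in(0,1/4)$, both $R_1(f)$ and $R_2(f)$ lie in $[\eta,1/2-\eta]$.
\end{assumption}

\begin{Remark}
If both rates are below $1/2$, then \eqref{lip} gives $R_i(f)\ge\Phi(-\Delta)$. For bounded $\Delta$, the assumption therefore only asks that $f$ beat chance by a fixed margin on each class. Nothing is assumed about the spectrum of $\Sigma$, sparsity, or the size of $p$.
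\end{Remark}

Put $A=1-\Phi^{-1}(\eta)$. Fix a smooth odd function $\tau$ with $0\le\tau'\le1$, with $\tau(s)=s$ for $|s|\le A$, and with $\tau'(s)=0$ for $|s|\ge A+1$. Let $B$ be the distribution function of $\sqrt\nu\,a_1$; its density is $b(s)\propto(1-s^2/\nu)_+^{(\nu-3)/2}$. For large $m$, use the link $\Psi=\tau\circ B^{-1}$ in \eqref{what}, and define
\begin{equation}\label{Lhat}
\widehat L(x)=\hw\T\Big(x-\frac{\tmu(0)+\tmu(1)}2\Big)+\frac{\hU(\tmu(0))+\hU(\tmu(1))}2,\qquad D^c_{\rm lin}=\I\{\widehat L>0\}.
\end{equation}

\begin{Theorem}[Exponentially accurate linearization]\label{main}
There are $m_0,c,C>0$, depending only on $\eta$, with the following property. For $m\ge m_0$, every $p$, and every $\theta$ and $f$ satisfying Assumption~\ref{ass},
\[
\E R_i(D^c_{\rm lin})\le R_i(f)-c\,(1-\|w\|_\Sigma)+C\min\Big\{\frac1m,\ \exp\Big(-\frac{cm}{(1+\Delta)^2}\Big)\Big\},\qquad i=1,2 .
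\]
\end{Theorem}

\begin{Remark}
The deficit $1-\|w\|_\Sigma$ is nonnegative and vanishes only when $f$ is a halfspace almost everywhere. Deficits of this kind measure the distance from a halfspace in Gaussian stability inequalities \citep{eldan}. The proof shows that the bias and the variance of $\widehat L$ are bounded by a small multiple of the deficit, apart from the last term above. The gain from straightening the boundary therefore pays for the estimation error.
\end{Remark}

\subsection{Completeness and minimax risk}
A \emph{procedure} maps a training sample to a classifier. Its risk $\mathcal R(\theta)$ is the expected misclassification rate. The procedure is \emph{linear} if its output is always a linear classifier.

\begin{Corollary}[Approximate complete class]\label{complete}
Let an arbitrary procedure have risk $\mathcal R(\theta)$.
\begin{enumerate}
\item[(i)] There is a linear procedure, using $m$ more observations per class, whose risk is at most $\mathcal R(\theta)+C\varepsilon_m$ for all $\theta$. The constant $C$ is absolute.
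\item[(ii)] For every $M\ge1$ there is a linear procedure, using $m$ more observations per class, whose risk $\mathcal R'$ satisfies
\[
\mathcal R'(\theta)-R_*\le(1+C\varepsilon_m)\{\mathcal R(\theta)-R_*\}+Ce^{-cm}
\]
for all $\theta$ with $1/M\le\Delta\le M$. Here $c$ and $C$ depend only on $M$.
\end{enumerate}
\end{Corollary}

Let $\Theta$ be any set of parameters with $1/M\le\Delta\le M$. It may encode spikes, sparsity, a graph or any other structure, and it may change with $n$. Write $\mathcal E_n(\Theta)$ for the minimax excess risk with $n$ observations per class, and $\mathcal E^{\rm lin}_n(\Theta)$ for the same quantity over linear procedures. Then
\[
\mathcal E_{n+m}(\Theta)\le\mathcal E^{\rm lin}_{n+m}(\Theta)\le(1+C\varepsilon_m)\,\mathcal E_n(\Theta)+Ce^{-cm}.
\]
If $\mathcal E_n(\Theta)\ge n^{-D}$ for a fixed $D$, then a suitable $m\asymp\log n$ makes the right side $(1+o(1))\mathcal E_n(\Theta)$. In particular, a minimax lower bound proved only for linear rules transfers, with its constant, to all rules with $O(\log n)$ fewer observations. The same inequalities hold for average risk under any prior on $\Theta$.

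The change of sample size cannot be omitted.

\begin{Theorem}[Additional observations are necessary]\label{necessary}
Fix the training sample sizes, $\Delta>0$ and $\varepsilon>0$. There are a dimension $p$ and a prior on parameters with Mahalanobis distance $\Delta$ such that some procedure has average risk at most $\Phi(-\Delta/2)+\varepsilon$, while every linear procedure has average risk at least $1/2-\varepsilon$.
\end{Theorem}

The covariance matrices in this example have one small and one large spike, and all their other eigenvalues equal one. The test point supplies the last equation needed to locate the small spike.

\section{Extension to multiple classes}\label{sec4}
Consider equally likely classes $N(\mu_k,\Sigma)$, $k=1,\dots,K$. A classifier is now a Borel map $f=(f^1,\dots,f^K)$ into the probability simplex, and $R(f)=1-K^{-1}\sum_kPf^k(\mu_k)$.

\begin{Theorem}[Linear dimension reduction]\label{multi}
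For every $K$ and $M$ there is a constant $C$ such that the following holds for all $\varepsilon\in(0,1)$ and all $p$. From any classifier $f$ and $m\ge C\varepsilon^{-7}$ additional observations per class, one can construct affine functions $L_1=0,L_2,\dots,L_K$ such that the rule $D=\arg\max_kL_k$ satisfies
\[
\E R(D)\le R(f)+\varepsilon
\]
whenever all Mahalanobis distances between the classes are at most $M$.
\end{Theorem}

Thus $K-1$ learned linear features suffice to match any method that uses all $p$ features, even when the population discriminant subspace cannot be estimated. The proof combines Lemma~\ref{sphere} with a potential argument of the kind used by \citet{trevisan} and \citet{de}.

\section{Conclusion}\label{sec5}
For Gaussian classes with a common covariance, a nonlinear decision boundary is worth only a dimension-free number of observations, whatever is known about the parameters. A larger advantage of a kernel method over a linear one must come from a departure from this model, or from a linear competitor that can be improved.

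Several questions remain. We do not know whether the exponentially small term in Theorem~\ref{main} can be removed, and we do not claim that the rates in Theorems~\ref{universal} and~\ref{multi} are sharp. The results concern sample size: we have not studied the cost of evaluating \eqref{what} or its numerical performance.

\section*{Appendix}
By affine equivariance we take $\Sigma=I_p$ in the proofs of all upper bounds. Constants $c,C$ may change from line to line. We write $\xi_t=\hmu(t)-\mu(t)$ and $\widetilde\xi_t=\tmu(t)-\mu(t)$, and a dot denotes a derivative in $t$.

\subsection*{Proof of Theorem~\ref{three}}
If $z,z'$ are jointly Gaussian standard vectors with cross-covariance $\rho I_p$, then for a polynomial $g$,
\begin{equation}\label{mehler}
\E g(z)g(z')=\sum_{k\ge0}\rho^k\|g_k\|^2,\qquad \E\nabla g(z)\T\nabla g(z')=\sum_{k\ge1}k\rho^{k-1}\|g_k\|^2 .
\end{equation}
Apply this to $Ya$ and $Ya'$, for which $\rho=a\T a'$, and integrate over $a$ and $a'$. We obtain
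\[
\E\widehat\beta=\E\,xg(x),\qquad \E\|\widehat\beta\|^2=\sum_{k\ge1}k\,\E a_1^{k-1}\,\|g_k\|^2 .
\]
The coefficient of $\|g_k\|^2$ is zero for even $k$. For $k=2j+1$ it is
\[
\frac{3\cdot5\cdots(2j+1)}{\nu(\nu+2)\cdots(\nu+2j-2)},
\]
which is at most one for $\nu\ge3$ and equals one for $\nu=3$.

Approximate a general $g$ in $L^2$ by polynomials. The functions $\int a_jg(Ya)\,da$ and the statistics $\widehat\beta$ then converge in $L^2$ of the law of $Y$, and hence locally in $L^1$. So the limit is the distributional derivative, and both moment formulas remain valid. Expanding the squares gives \eqref{reg} and the case of equality.

For the last claim let $x\sim N(0,s)$. Then $\E(x^3-\beta x)^2=s\{(\beta-3s)^2+6s^2\}$. If \eqref{reg} holds for all $\beta$ and $s$, comparing the terms linear in $\beta$ gives $\E\widehat\beta=3s$, and then $\Var\widehat\beta\le6s^2$. The Cram\'er--Rao inequality gives $\Var\widehat\beta\ge18s^2/\nu$. Hence $\nu\ge3$. \qed

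\subsection*{Proof of Lemma~\ref{sphere}}
We have $\E\rho=2/\nu$, $\E\rho^2\le C/\nu$, $\E\rho^6\le C/\nu^3$ and $1-|\rho|\ge\sigma^2(1-|a_1|)$. The density of $a_1$ is proportional to $(1-s^2)^{(\nu-3)/2}$, so $\E(1-|a_1|)^{-6}\le C$ for $\nu\ge14$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{mom}
\sum_{k\ge3}k^2\,\E|\rho|^k\le C\,\E\frac{|\rho|^3}{(1-|\rho|)^3}\le C\nu^{-3/2}.
\end{equation}
The vectors $\hmu-\mu+\sigma Ya$ and $\hmu-\mu+\sigma Ya'$ are standard Gaussian with correlation $1-\sigma^2+\sigma^2a\T a'$. For polynomials, unbiasedness follows at once and \eqref{exact} follows from \eqref{mehler}. Then \eqref{mom} gives \eqref{var}.

The pair $(\hmu,Y)$ has a positive continuous density. Polynomial approximation therefore shows, as before, that the weak gradient exists and satisfies the same formulas for every $g\in L^2$. It is a function of $(x,Y)$, defined almost everywhere without reference to $\mu$ or $\Sigma$. \qed

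\medskip
We record two further facts. First, $\xi_t$ has constant covariance. As in the rotation argument of Maurey and \citet{pisier}, it follows that for each $t$,
\begin{equation}\label{indep}
\dot\xi_t\text{ is independent of }(\xi_t,Y),\qquad \dot\xi_t\sim N(0,v_tI_p)\text{ with }v_t\le3/\nu .
\end{equation}
Second, almost surely,
\begin{equation}\label{chain}
\delta\T\hw=\hU(\hmu(1))-\hU(\hmu(0))-\int_0^1\nabla\hU(\hmu(t))\T\dot\xi_t\,dt .
\end{equation}
For smooth $f$ this is the chain rule. In general, mollifications of $f$ converge to $f$ boundedly and almost everywhere. By Lemma~\ref{sphere}, the corresponding values $\hP f(\hmu(t))$ and $\nabla\hP f(\hmu(t))$ converge in $L^2$, for each $t$ and jointly in $t$. So \eqref{chain} passes to the limit.

\subsection*{Proof of Theorem~\ref{universal}}
We may assume that $\varepsilon=\varepsilon_m<1/4$. Put $g=\varepsilon+(1-2\varepsilon)f$, so that $R(g)\le R(f)+\varepsilon$ and $\hU=\Phi^{-1}\circ\hP g$. In this proof $u_t$ and $w_t$ refer to $g$.

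Fix $t$. Let $F=Pg(\mu(t))$ and $\widehat F=\hP g(\hmu(t))$, and let $\alpha,\gamma$ be the errors in Lemma~\ref{sphere}. Both $H=\min(F,1-F)$ and $\widehat H=\min(\widehat F,1-\widehat F)$ are at least $\varepsilon\ge m^{-1/2}$.

Hypercontractivity \citep{nelson} states that $\sum_kr^k\|h_k\|^2\le(\E|h|^{1+r})^{2/(1+r)}$ for $0\le r\le1$. Apply it with $r=1/\log m$ to whichever of $g$ and $1-g$ has mean $H$. This gives $\|g_k\|^2\le eH^2(\log m)^k$ for $k\ge1$. Also $\Var g\le H\le\sqrt mH^2$. By \eqref{var}, the variable $V=|\alpha|+\|\gamma\|$ satisfies $\E V^2\le CH^2\varepsilon^2$. Since $1/\widehat H\le1/H+|\alpha|/(H\varepsilon)$,
\begin{equation}\label{rel}
\E(V/H)+\E(V/\widehat H)\le C\varepsilon .
\end{equation}

The function $J=\varphi\circ\Phi^{-1}$ is concave and vanishes at $0$ and $1$. Therefore $J(F)\ge H/2$, $J(\widehat F)\ge\widehat H/2$, and
\[
\frac{J(F)}{J(\widehat F)}\le\max\Big\{\frac F{\widehat F},\frac{1-F}{1-\widehat F}\Big\}\le1+\frac{|\alpha|}{\widehat H}.
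\]
Together with \eqref{lip}, these bounds give
\[
\|\nabla\hU(\hmu(t))\|\le\frac{J(F)+\|\gamma\|}{J(\widehat F)}\le1+\frac{2V}{\widehat H},\qquad
|\hU(\hmu(t))-u_t|\le\frac{2V}{H}+\frac{2V}{\widehat H}.
\]
By \eqref{indep}, \eqref{chain} and \eqref{rel},
\[
\E(\|\hw\|-1)_+\le C\varepsilon,\qquad \E|\delta\T\hw-(u_1-u_0)|\le C\varepsilon .
\]
Let $d=|\delta\T\hw|/\|\hw\|$, with $d=0$ if $\hw=0$. Since $\Phi(-x/(1+s))\le\Phi(-x)+s$ for $x,s\ge0$,
\[
\E\Phi(-d/2)\le\Phi(-|u_1-u_0|/2)+C\varepsilon\le R(g)+C\varepsilon .
\]
The last step holds because $R(g)$ is the error of a threshold test between $N(u_1,1)$ and $N(u_0,1)$.

Finally, $\hw$, $\widetilde x_1-\widetilde x_2$ and $\widetilde x_1+\widetilde x_2$ are independent. Given $\hw$, the expected error of $D_{\rm lin}$ is
\[
\varrho+(1-2\varrho)\,\Phi\big(-d\sqrt{\nu/2}\big),\qquad\text{where }\varrho=\Phi\Big(-\frac{d}{2\sqrt{1+1/(2\nu)}}\Big).
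\]
As $1-2\varrho\le d$, this is at most $\Phi(-d/2)+C/\sqrt m$. \qed

\subsection*{Proof of Theorem~\ref{main}}
Constants depend only on $\eta$, and $m$ is large. The density $b$ converges to $\varphi$ locally uniformly with all derivatives, and $b,b',b''$ are uniformly bounded on $\R$. Hence the first three derivatives of $\Psi$ are uniformly bounded, and $\Psi\circ B=\tau$ on all of $\R$. Assumption~\ref{ass} gives $u_1,-u_0\in[c,A-1]$. By symmetry it suffices to treat $R_1$.

By \eqref{lip}, $w\ne0$. Put $\ee=w/\|w\|$, and compare $f$ with the halfspaces
\[
h_t(x)=\I\{\ee\T(x-\mu(t))+u_t>0\},\qquad r_t=f-h_t .
\]
Let $x\sim N(\mu(t),I_p)$ and $s=\ee\T(x-\mu(t))$. Then $\E r_t(x)=0$ and $r_t(x)(s+u_t)\le0$. Therefore
\begin{equation}\label{deficit}
\E|r_t(x)|\,|s+u_t|=-\E\,s\,r_t(x)=\varphi(u_t)d_t,\qquad d_t:=1-\ee\T w_t .
\end{equation}
This identity holds for any unit vector in place of $\ee$, which proves $\|w_t\|\le1$. Thus $0\le d_t\le2$, $\|w_t-\ee\|^2\le2d_t$, and $\int_0^1d_t\,dt=1-\|w\|$. Set
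\[
\kappa_t=d_t+\I\{|u_t|>A+2\},\qquad \kappa=\int_0^1\kappa_t\,dt\in[1-\|w\|,\,2].
\]

Let $\mathcal F$ be the $\sigma$-field generated by the $\ee$-coordinates of the additional observations. The following variables are $\mathcal F$-measurable:
\[
N=\sigma\|Y\T\ee\|/\sqrt\nu,\qquad \zeta_t=\ee\T\xi_t,\qquad \widetilde\zeta_t=\ee\T\widetilde\xi_t,\qquad \widehat u_t=(u_t+\zeta_t)/N .
\]
We have $\hP h_t(x)=B(\{\ee\T(x-\mu(t))+u_t\}/N)$. Hence
\begin{equation}\label{split}
\hP f(\hmu(t))=B(\widehat u_t)+\alpha_t,\qquad
\nabla\hP f(\hmu(t))=\frac{b(\widehat u_t)}N\,\ee+\varphi(u_t)(w_t-\ee)+\gamma_t ,
\end{equation}
where $\alpha_t,\gamma_t$ are the centered errors of Lemma~\ref{sphere} for $g=r_t$. Note that $|\alpha_t|\le1$.

\begin{lemma}\label{near}
For every $t\in[0,1]$ and $j\in\{0,1\}$:
\begin{enumerate}
\item[(a)] $\E\alpha_t^2+\E\|\gamma_t\|^2\le C\kappa_t/m$;
\item[(b)] $\E|\E(\alpha_t\mid\mathcal F)|+\E|\E(\ee\T\gamma_t\mid\mathcal F)|\le C\kappa_t$;
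\item[(c)] $|\E\,\omega(N,\zeta_j)\alpha_j|\le C\min\{\kappa_j/\sqrt m,\,1/m\}$ for every $1$-Lipschitz function $\omega$;
\item[(d)] $\kappa_j\le C(1+\Delta)\sqrt H\,\kappa+Ce^{-H}$ for every $H\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|u_t|>A+2$, then $\kappa_t\ge1$, and (a) and (b) follow from \eqref{var}. So assume $|u_t|\le A+2$, as is the case for $t=0,1$. Drop the index $t$, and write $x=\mu(t)+s\ee+z$ with $z\perp\ee$.

(a) Let $\mathcal S=\{s:|s+u|\le1\}$. Let $q$ have norm one and lie in the Hermite component of degree $k\ge1$. By \eqref{deficit} and $|r|\le1$, we have $\E r^2\I\{s\notin\mathcal S\}\le d$. For fixed $z$, the bound $|r|\le1$ and the one-dimensional Sobolev inequality give
\[
\Big(\int_{\mathcal S}|r|\,ds\Big)^2\le4\int_{\mathcal S}|r|\,|s+u|\,ds,\qquad
\sup_{s\in\mathcal S}q^2\le C\int_{\mathcal S}\{q^2+(\partial_sq)^2\}\,ds .
\]
Since $\varphi\ge c$ on $\mathcal S$, the expectations of the right sides over $z$ are at most $Cd$ and $Ck$. The Cauchy--Schwarz inequality, applied separately on $\mathcal S$ and on its complement, gives $|\E rq|\le C\sqrt{kd}$. So the degree-$k$ component of $r$ has squared norm at most $Ckd$. Now (a) follows from \eqref{exact} and \eqref{mom}.

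(b) Let $\bar r(s)=\E_zr$. Then
\begin{equation}\label{rbar}
\int\bar r\varphi\,ds=0,\qquad \int|\bar r|\,|s+u|\,\varphi\,ds\le d .
\end{equation}
Given $\mathcal F$ and $a$, the part of $\xi_t+\sigma Ya$ orthogonal to $\ee$ is standard Gaussian. Given $\mathcal F$ and with $a$ uniform, its $\ee$-coordinate has density $\pi(s)=N^{-1}b((s-\zeta)/N)$. Integrating out the orthogonal part, and then differentiating in $\zeta$, we get
\[
\E(\alpha\mid\mathcal F)=\int\bar r\pi\,ds,\qquad \E(\ee\T\gamma\mid\mathcal F)=-\int\bar r\pi'\,ds+\varphi(u)d .
\]
By \eqref{rbar}, it suffices to show that for $\chi\in\{\pi,\pi'\}$,
\begin{equation}\label{ratio}
\E\Big|\frac{\chi(s)}{\varphi(s)}-\frac{\chi(-u)}{\varphi(-u)}\Big|\le C|s+u| .
\end{equation}
For $s\in\mathcal S$ this follows from $|\pi^{(i)}|\le CN^{-i-1}$ for $i\le2$, and $\E N^{-3}\le C$. For $s\notin\mathcal S$ it follows from
\[
\E\pi(s)=\varphi(s),\qquad \E|\pi'(s)|\le C(1+|s|)\varphi(s).
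\]
To verify the last bound, let $s\ge0$ by symmetry. Then $\pi'(s)\le0$ unless $\zeta>s$, and $\zeta$ is independent of $N$ and has variance at most one. So
\[
\E|\pi'(s)|=-\varphi'(s)+2\E(\pi'(s))_+\le s\varphi(s)+C\Phi(-s)\le C(1+s)\varphi(s).
\]

(c) The variable $\omega(N,\zeta)$ is a $Cm^{-1/2}$-Lipschitz function of the standard Gaussian vector $(\sqrt{\nu/2}\,\zeta,\,Y\T\ee)$. Its variance is therefore at most $C/m$, and (a) with $\E\alpha=0$ gives the bound $C/m$. For fixed $a$, the variable $s=\zeta+\sigma\ee\T Ya$ is a linear form of norm one in the same vector. Hence $\Omega_a(s)=\E(\omega\mid s)$ is $Cm^{-1/2}$-Lipschitz. Since $\E\omega\alpha=\iint\bar r\,\Omega_a\varphi\,ds\,da$, the bound $Cd/\sqrt m$ follows from \eqref{rbar}.

(d) Take $j=0$; the other case is symmetric. Write $\E_t$ for expectation under $N(\mu(t),I_p)$, and let $s=\ee\T(x-\mu(0))$. Define
\[
Q_v(x)=(\I\{s+v>0\}-f(x))(s+v)\ge0 .
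\]
The function $v\mapsto\E_0Q_v$ is convex with derivative $\Phi(v)-\Phi(u_0)$. By \eqref{deficit}, its minimum is $\varphi(u_0)d_0$.

Let $0\le t\le t_0:=1/\{(1+\Delta)\sqrt H\}$ and $v=u_t-t\,\ee\T\delta$. Then $\E_tQ_v=\varphi(u_t)d_t$. Also $|v-u_0|\le2t\Delta\le2$, so $\E_0Q_v^2\le C$. On the set $\{\delta\T(x-\mu(0))\ge-2\Delta\sqrt H\}$, the density of $N(\mu(0),I_p)$ is at most $e^3$ times that of $N(\mu(t),I_p)$. The complement has probability at most $e^{-2H}$ under the former law. Therefore
\[
\varphi(u_0)d_0\le\E_0Q_v\le e^3d_t+Ce^{-H}.
\]
Average over $t\in[0,t_0]$ and use $\kappa_0=d_0$.
\end{proof}

We now prove the theorem. Let $\varepsilon>0$ be small, to be fixed at the end; until then no constant depends on it. Take $m$ large in terms of $\varepsilon$, and in particular $m\ge\varepsilon^{-2}$. Define the $\mathcal F$-measurable event
\[
G=\Big\{|N-1|\le\varepsilon,\ \ \sup_t\big(|\zeta_t|+|\dot\zeta_t|+|\widetilde\zeta_t|\big)\le\varepsilon\Big\}.
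\]
Gaussian and chi-square tail bounds give $p_m:=\Pr(G^c)^{1/2}\le Ce^{-c\varepsilon^2m}$. Write $\E_GX=\E(X\I_G)$, and set
\[
\tau_t=\tau'(\widehat u_t),\quad \vartheta=\int_0^1(1-\tau_t)\,dt,\quad \Lambda=\kappa+\E_G\vartheta,\quad
\Gamma=\min\Big\{\frac{\kappa_0+\kappa_1}{\sqrt m},\frac1m\Big\}.
\]

\emph{Step 1: the gradient.} Define $q_t$ by $N\nabla\hU(\hmu(t))=\tau_tw_t+q_t$. Let $\psi_t=\Psi'(B(\widehat u_t))$, so that $\psi_tb(\widehat u_t)=\tau_t$. On $G$, \eqref{split} and Taylor's formula give
\begin{align*}
q_t={}&\{N\psi_t\varphi(u_t)-\tau_t\}(w_t-\ee)+\Psi''(B(\widehat u_t))\,b(\widehat u_t)\,\alpha_t\ee+N\psi_t\gamma_t\\
&+O\big(\alpha_t^2+|\alpha_t|\sqrt{\kappa_t}+|\alpha_t|\,\|\gamma_t\|\big).
\end{align*}
The coefficients of $w_t-\ee$, $\alpha_t\ee$ and $\gamma_t$ are functions of $(N,\zeta_t)$. On $G$ they are within $C\varepsilon$ of their values at $(1,0)$, which are bounded and deterministic. If $|u_t|>A+2$, all three vanish on $G$. The first coefficient at $(1,0)$ is $\Psi'(B(u_t))\{\varphi(u_t)-b(u_t)\}$, whose absolute value is at most $\varepsilon$ for large $m$.

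By Lemma~\ref{near}(a), the remainder has expectation at most $C\kappa_t/\sqrt m$. In the terms with $\alpha_t$ and $\gamma_t$, the deterministic parts of the coefficients contribute $O(p_m)$ to $\E_G$, because $\alpha_t$ and $\gamma_t$ are centered. The $O(\varepsilon)$ parts are $\mathcal F$-measurable and are controlled by Lemma~\ref{near}(b). We obtain
\begin{equation}\label{q}
\E_G\|q_t\|^2\le C\varepsilon^2\kappa_t,\qquad
|\E_G\,\ee\T q_t|\le C(\varepsilon\kappa_t+p_m),\qquad
\E_G|\E(\ee\T q_t\mid\mathcal F)|\le C\kappa_t .
\end{equation}

\emph{Step 2: the norm of $\hw$.} Write $N\hw=W+q$, where $W=\int_0^1\tau_tw_t\,dt$ and $q=\int_0^1q_t\,dt$. On $G$, the set $\{t:|u_t|>A+2\}$ has measure at most $\vartheta$. Therefore
\[
\|W\|\le1-\vartheta,\qquad \|W\|\le\|w\|+\vartheta\le1-\kappa+2\vartheta .
\]
Combining these with weights $3/4$ and $1/4$ gives $\|W\|^2\le\|W\|\le1-(\kappa+\vartheta)/4$. With $X=2W\T q$, we conclude that on $G$,
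\begin{equation}\label{norm}
\|N\hw\|^2\le1-\tfrac14(\kappa+\vartheta)+X+\|q\|^2,\qquad |X|\le2\|q\| .
\end{equation}
Moreover $\|W-\ee\|\le\vartheta+\sqrt{2\kappa}$. Writing $W\T q=\ee\T q+(W-\ee)\T q$ and using \eqref{q},
\begin{equation}\label{X}
|\E_GX|+\E_G\|q\|^2\le C(\varepsilon\Lambda+p_m).
\end{equation}

\emph{Step 3: the value at $\mu_1$.} For $j=0,1$ put $\varrho_j=N\hU(\hmu(j))-u_j-\zeta_j$, and define $\widetilde\varrho_j$ likewise from $\tmu(j)$. Let
\[
Z=N\widehat L(\mu_1)-u_1,\qquad g_t=\tau_tw_t+q_t-\ee,\qquad z_t=\dot\xi_t+\widetilde\xi_0+\widetilde\xi_1 .
\]
Substitute \eqref{chain} into \eqref{Lhat}. The terms $\zeta_j$ and $\widetilde\zeta_j$ cancel, leaving
\begin{equation}\label{Zid}
2Z=\varrho_1-\varrho_0+\widetilde\varrho_0+\widetilde\varrho_1-\int_0^1g_t\T z_t\,dt .
\end{equation}
On $G$ we have $|\widehat u_j|\le A$, so $\varrho_j=N\psi_j\alpha_j+O(\alpha_j^2)$. The function $\Psi'\circ B$ is smooth and supported in $[-A-1,A+1]$. Hence $N\psi_j$ is a $C$-Lipschitz function of $(N,\zeta_j)$ on $(0,\infty)\times\R$. Lemma~\ref{near}(a) and (c) give
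\[
|\E_G\varrho_j|+\E_G\varrho_j^2\le C(\Gamma+p_m),
\]
and the same argument applies to $\widetilde\varrho_j$.

By \eqref{indep}, the component of $z_t$ orthogonal to $\ee$ is independent of $(\mathcal F,\xi_t,Y)$, and hence of $g_t\I_G$. It is centered, with covariance at most $CI_p/m$. The component $\ee\T z_t$ is $\mathcal F$-measurable and at most $3\varepsilon$ in absolute value on $G$. Furthermore,
\[
\ee\T g_t=-(1-\tau_t)-\tau_td_t+\ee\T q_t,\qquad \int_0^1\E_G\|g_t\|^2\,dt\le C\Lambda .
\]
With the last bound in \eqref{q}, these facts show that under $\E_G$ the integral in \eqref{Zid} has mean $O(\varepsilon\Lambda)$ and second moment $O(\varepsilon^2\Lambda)$. Thus
\begin{equation}\label{Z}
|\E_GZ|+\E_GZ^2\le C(\varepsilon\Lambda+\Gamma+p_m).
\end{equation}

\emph{Step 4: the error rate.} We have $R_1(D^c_{\rm lin})=\Phi(-(u_1+Z)/\|N\hw\|)$, with the obvious meaning if $\hw=0$. There is a constant $C_*$ such that, on $G$ and for every $c_0\in(0,1/12]$,
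\begin{equation}\label{taylor}
\begin{aligned}
R_1(D^c_{\rm lin})\le{}&\Phi(-u_1)-\varphi(u_1)Z+\tfrac12u_1\varphi(u_1)\{X-c_0(\kappa+\vartheta)\}\\
&+C_*\{Z^2+\|q\|^2+c_0^2(\kappa+\vartheta)^2\}.
\end{aligned}
\end{equation}
Indeed, suppose first that $|Z|\le u_1/2$ and $\|q\|\le1/8$. By \eqref{norm}, the number $Q=1-c_0(\kappa+\vartheta)+X+\|q\|^2$ lies in $[1/2,2]$ and is at least $\|N\hw\|^2$. So the error is at most $\Phi(-(u_1+Z)/\sqrt Q)$, and we expand at $(Z,Q)=(0,1)$. In the remaining case the right side of \eqref{taylor} exceeds one when $C_*$ is large.

Since $\kappa+\vartheta\le3$, we can fix $c_0$ so that the last quadratic term is at most half the gain $\frac12u_1\varphi(u_1)c_0(\kappa+\vartheta)$. Take expectations and use \eqref{X}, \eqref{Z} and $\Pr(G)\ge1/2$:
\[
\E R_1(D^c_{\rm lin})\le R_1(f)-c\Lambda+C(\varepsilon\Lambda+\Gamma+p_m).
\]
Now fix $\varepsilon$ so small that $C\varepsilon\le c/2$. With new constants,
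\[
\E R_1(D^c_{\rm lin})\le R_1(f)-c\kappa+C\Gamma+Ce^{-cm}.
\]
Since $\Gamma\le1/m$ and $\kappa\ge1-\|w\|$, this proves the bound with $1/m$.

For the exponential bound take $H=c_1m/(1+\Delta)^2$. If $H<1$, the bound follows from the one just proved. Otherwise Lemma~\ref{near}(d) gives $\Gamma\le C\sqrt{c_1}\,\kappa+Ce^{-H}$. For small $c_1$, the first term is absorbed by half of the gain $c\kappa$. \qed

\subsection*{Proof of Corollary~\ref{complete}}
Condition on the original training sample, and let $f$ be the resulting classifier. Part (i) is Theorem~\ref{universal}.

For (ii) we may assume that $m$ is large. Choose $\eta=\eta(M)$ so that $R_*\in[4\eta,1/2-4\eta]$ whenever $1/M\le\Delta\le M$. Estimate $R_1(f)$ and $R_2(f)$ from half of the additional observations. Use the other half to construct $D^c_{\rm lin}$ if both estimates lie in $[2\eta,1/2-2\eta]$, and $D_{\rm lin}$ otherwise. By Hoeffding's inequality, both estimates are within $\eta$ of their targets except with probability $Ce^{-cm}$. Suppose that they are.

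In the first case Assumption~\ref{ass} holds, and the expected increase in error is at most $Ce^{-cm}$. In the second case $|R_i(f)-R_*|\ge\eta$ for some $i$. Let $p_1,p_2$ be the class densities and $f_*$ the Bayes rule. The log-likelihood ratio is normal with standard deviation $\Delta\ge1/M$. So for $s\le1/2$, the set $\{|p_1-p_2|\le sp_i\}$ has probability at most $Cs$ under $p_i$. For a small fixed $s$,
\[
R(f)-R_*=\frac12\int|f-f_*|\,|p_1-p_2|\ge\frac s2(\eta-Cs)\ge c .
\]
The increase $C\varepsilon_m$ in Theorem~\ref{universal} is then at most $C'\varepsilon_m\{R(f)-R_*\}$. Averaging over the original sample completes the proof. \qed

\subsection*{Proof of Theorem~\ref{necessary}}
Let $n$ be the total training sample size. Draw $\beta\sim N(0,I_{n+1})$. Let $h(\beta)\in\{\pm q^{-1/2}\}^q$ be the unit vector whose signs are the binary digits of $\lfloor T\beta_1\rfloor\bmod2^q$. An observation is $x=(g,s,z)\in\R^{n+1}\times\R\times\R^q$, where
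\[
g\sim N(0,I_{n+1}),\qquad s=\beta\T g+\varsigma\epsilon,\qquad z\sim N(\pm\Delta h(\beta)/2,\,I_q).
\]
Here $\epsilon\sim N(0,1)$, the variables $g,\epsilon,z$ are independent given $\beta$ and the class, and the sign is the class label. The Mahalanobis distance is $\Delta$. We choose $q$, then $T$, then $\varsigma>0$.

Consider a linear classifier, and let $u$ be the unit vector along the $z$-part of its slope (any unit vector if that part is zero). Its error is at least
\[
\Phi(-\Delta|u\T h|/2)\ge\tfrac12-\Delta|u\T h| .
\]
Reveal $g_j$, $\beta\T g_j$ and $\epsilon_j$, $j\le n$, to the procedure. Given these variables, $\beta_1$ almost surely has a nondegenerate normal law. As $T\to\infty$, their joint law with $h$ therefore approaches, in total variation, the law under which $h$ is uniform and independent of them. This convergence does not involve $\varsigma$.

Under the limiting law, the coordinates of $h$ are independent given all the data, with means
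\[
\bar h_i=q^{-1/2}\tanh\Big(\frac{\Delta}{2\sqrt q}\sum_{j\le n}\pm z_{ji}\Big).
\]
Thus $\E(u\T h)^2\le1/q+\E\|\bar h\|^2\le1/q+v+v^2$, where $v=n\Delta^2/(4q)$. For large $q$ and then large $T$, every linear procedure has average risk at least $1/2-\varepsilon$, whatever $\varsigma$ is.

A nonlinear rule can use the test point as observation $n+1$. It solves the equations $s_j=\widehat\beta\T g_j$, $j\le n+1$, and classifies by the sign of $h(\widehat\beta)\T z$. As $\varsigma\to0$ we have $\widehat\beta\to\beta$ almost surely, so $\Pr\{h(\widehat\beta)=h(\beta)\}\to1$. Its average risk tends to $\Phi(-\Delta/2)$. \qed

\subsection*{Proof of Theorem~\ref{multi}}
Constants depend on $K$ and $M$. Put $\delta_k=\mu_k-\mu_1$. We keep $w_1=0$ and update vectors $w_2,\dots,w_K$, starting from zero. The potential $V=\sum_k\|\delta_k-w_k\|^2$ is initially at most $KM^2$. As long as it stays so, $\|w_k\|\le C$. Each round uses two fresh batches of $m'$ observations per class. Let $\varepsilon'=c\varepsilon$ with $c$ small.

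From the first batch, estimate the scalars $w_k\T\mu_1$, $w_k\T\mu_k$ and $\|w_k\|_\Sigma^2$ by sample means and variances of $w_k\T x$. All estimates are within $\varepsilon'$ except with probability $C/(m'\varepsilon^2)$. Let $L_k$ be the resulting estimate of
\[
w_k\T(x-\mu_1)-\tfrac12\|w_k\|^2,
\]
and let $D=(D^1,\dots,D^K)$ be the rule $\arg\max_kL_k$, with ties broken by index.

With exact scalars, $D$ would be the Bayes rule for the auxiliary classes $N(\mu_1+w_k,I_p)$. With the estimates, it selects a class whose auxiliary density is at least $e^{-3\varepsilon'}$ times the largest. Hence the functions $\phi_k=f^k-D^k$ satisfy $K^{-1}\sum_kP\phi_k(\mu_1+w_k)\le3\varepsilon'$. Therefore
\begin{equation}\label{gap}
R(D)-R(f)=\frac1K\sum_kP\phi_k(\mu_k)\le3\varepsilon'+\frac1K\sum_{k\ge2}v_k\T(\delta_k-w_k),
\end{equation}
where
\[
v_k=\int_0^1\nabla P\phi_k\big(\mu_1+t\delta_k+(1-t)w_k\big)\,dt,\qquad \|v_k\|\le1 .
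\]

We estimate $v_k$ from the second batch. Fix $t$, and put $s=1-t$, $\mu=\mu_1+t\delta_k$ and $\psi(x)=\phi_k(x)\exp(sw_k\T x)$. Exponential tilting gives
\[
\nabla P\phi_k(\mu+sw_k)=\lambda\{\nabla P\psi(\mu)-sw_kP\psi(\mu)\},\qquad
\lambda=\exp\big(-sw_k\T\mu-s^2\|w_k\|^2/2\big).
\]
The norm of $\lambda\psi$ in $L^2(N(\mu,I_p))$ is at most $\exp(\|w_k\|^2/2)\le C$. Replace $P\psi(\mu)$ and its gradient by the spherical averages along the path of Section~\ref{sec3} from class $1$ to class $k$. Replace $\lambda$ by its estimate, which has relative error $O(\varepsilon')$, and integrate over $t$. By \eqref{var} and Markov's inequality, the resulting estimates satisfy $\max_k\|\widehat v_k-v_k\|\le C\varepsilon'$ except with probability $C/(m'\varepsilon^2)$.

Update $w_k$ to $w_k+\varepsilon\widehat v_k/16$ for $k\ge2$. Suppose that the estimates are accurate and that $R(D)>R(f)+\varepsilon/2$. For small $c$, \eqref{gap} gives $\sum_{k\ge2}\widehat v_k\T(\delta_k-w_k)\ge K\varepsilon/4$, and $\|\widehat v_k\|\le2$. The potential then decreases by at least
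\[
K\varepsilon^2/32-K\varepsilon^2/64=K\varepsilon^2/64 .
\]
This cannot happen in all of the first $J=\lfloor64M^2/\varepsilon^2\rfloor+1$ rounds. Hence, except with probability $CJ/(m'\varepsilon^2)$, one of the $J$ rules has error at most $R(f)+\varepsilon/2$. For $m'=\lceil C\varepsilon^{-5}\rceil$ this probability is at most $\varepsilon/4$.

Choose the rule with the smallest empirical error on one last batch. By Hoeffding's inequality, this costs at most $C\sqrt{\log(2J)/m'}\le\varepsilon/4$ in expectation. The total number of observations per class is $(2J+1)m'\le C\varepsilon^{-7}$. \qed

\end{document}
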